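# Learning Weighted Horn Sentences: Theory and an Application to Probabilistic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted Horn sentence is a set of first-order Horn clauses with rational weights. Its value on an interpretation is the total weight of the ground clause instances that the interpretation violates. We prove that function-free weighted Horn sentences of bounded arity are exactly learnable in randomized polynomial time from equivalence and value queries. The clauses may be recursive, may have any number of variables and literals, and may carry weights of either sign. With value queries alone, the complexity for targets of size $s$ is $s^{\Theta(\log s)}$. We apply the result to probabilistic Horn programs and Markov logic networks.

**Keywords** Horn Sentence, Recursion, Exact Learning, Queries, Homomorphism Counts, Markov Logic, PAC-learning.

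## §1 Introduction

Propositional Horn sentences are learnable in polynomial time from equivalence and membership queries [2]. Reddy and Tadepalli [19] proved the same for non-recursive first-order Horn definitions. Their application to planning called for more, and they asked for extensions to general Horn sentences and to probabilities and numbers. Khardon [12] and Arias and Khardon [3] later gave algorithms for broad classes of recursive sentences. These algorithms are exponential in the number of variables per clause, even when the arity is bounded.

In this paper, we take up recursion and probabilities together. Each clause has a weight, and a *value query* returns the total weight of the ground instances violated by an interpretation. If ground instances are in force independently at random, this value is the negative logarithm of the probability that a membership query is answered *yes*. It is also the energy of the interpretation in a Markov logic network [20].

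We show that, for bounded arity, all function-free weighted Horn sentences are exactly learnable from equivalence and value queries. The running time is polynomial in every other parameter, including the number of variables. We assume no acyclicity, determinacy or bound on treewidth, and every value query is an ordinary finite interpretation. The theorem does not settle the unweighted problem: our learner receives numbers rather than truth values, and it must also reproduce those numbers.

There are three obstacles. First, logically equivalent clauses can have different numbers of violations, so pruning logically redundant literals destroys information that the learner needs. Second, a number of violations is a difference of two counts, so clauses can cancel one another even when all weights are positive. Third, evaluating a hypothesis is #P-hard, so the learner cannot simply subtract what it has learned.

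Our algorithm makes the oracle do the counting. A suitable combination of polynomially many queries sums over the depth-first search trees of the hidden clauses. A local search over these trees produces *probes*, each of which proposes a clause. A proposal may be spurious. However, on any given interpretation, either the oracle can be made to evaluate the proposed clauses correctly, or the learner finds a new probe. A dimension argument bounds the number of probes.

Section 2 fixes the terminology. Section 3 gives the algorithm and its proof, and determines the cost of doing without counterexamples. Section 4 treats probabilistic programs and Markov logic. Section 5 discusses earlier work and the limits of the result.

## §2 Preliminaries

We write $[P]$ for 1 if $P$ holds and 0 otherwise. Logarithms in bounds are to base 2.

**Definition 2.1** A **signature** consists of finitely many constants and finitely many predicate symbols of arity at most $a$. An **interpretation** $I$ consists of a finite set of objects, which includes the constants, and a set of true ground atoms, also denoted $I$.

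The bound $a\ge1$ is fixed throughout, and the degrees of our polynomials depend on it.

**Definition 2.2** A **Horn clause** has the form $\forall v_1\dots v_k\,(B\to h)$, where $B$ is a set of atoms and $h$ is an atom or *false*. Every variable is listed, but a listed variable need not occur. The clause is **definite** if $h$ is an atom. A **violation** in $I$ is a map $\theta$ from the listed variables to objects with $B\theta\subseteq I$ and $h\theta\notin I$.

A **weighted Horn sentence** $\Sigma$ is a list of Horn clauses $C_1,\dots,C_m$ with rational weights $w_1,\dots,w_m$. Its **value** is
$$\Sigma(I)=\sum_i w_i\cdot(\text{number of violations of }C_i\text{ in }I).$$
Two sentences are **equivalent** if they have the same value on every interpretation. The **size** $s$ of $\Sigma$ is the number of bits needed to write it and its signature.

In particular, $m\le s$, each clause has at most $s$ variables, and the weights have a common denominator at most $2^s$.

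For example, give weight 2 to the clause saying that *before* is transitive. The interpretation $\{\mathit{before}(1,2),\mathit{before}(2,3),\mathit{before}(3,4)\}$ then has value 4.

**Definition 2.3** Let $V=\{v_1,\dots,v_k\}$, and let $\mathrm{At}_k$ be the set of atoms over $V$ and the constants. A **$k$-pattern** is a subset $B$ of $\mathrm{At}_k$. Two distinct variables are **adjacent** in $B$ if they occur together in one of its atoms. We write $N(B,I)$ for the number of maps $\theta$ from $V$ to the objects of $I$ with $B\theta\subseteq I$.

A function on $k$-patterns is **symmetric** if it is invariant under *renamings*, that is, permutations of $V$. Such functions are multiplied pointwise, and
$$\langle g,\mu\rangle=\sum_B g(B)\mu(B).$$

For $k\le s$, the set $\mathrm{At}_k$ has size polynomial in $s$.

**Proposition 2.1** There are symmetric rational-valued functions $f_k$ on $k$-patterns, $0\le k\le s$, such that $\Sigma(I)=\sum_k\langle f_k,N(\cdot,I)\rangle$. If $S_k$ is the space of symmetric functions that vanish wherever $f_k$ does, then $\sum_k\dim S_k\le 2m$.

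**Proof.** The clause $B\to h$ has $N(B,I)-N(B\cup\{h\},I)$ violations, the second term being absent when $h$ is *false*. Spread each of the resulting coefficients $\pm w_i$ evenly over the renamings of its pattern. □

Thus, for symmetric $\nu$, the number $\langle f_k,\nu\rangle$ is a sum of at most $2m$ terms $\pm w_i\nu(B)$.

**Definition 2.4** A **context** $Y$ consists of a finite set of **states** and a table. For each atom in $\mathrm{At}_k$ and each assignment of states to its variables, the table says whether the atom is *allowed*. The table is invariant under renaming.

A map $\sigma$ from $V$ to states determines a **window** $Y^\sigma$, the set of atoms allowed under $\sigma$. Complex weights $y$ on the states determine a **test**, the symmetric function
$$Z_{Y,y}(B)=\sum_\sigma\,[B\subseteq Y^\sigma]\prod_{v\in V}y_{\sigma(v)}.$$
A function is **visible** in a family of contexts if it is symmetric and is a linear combination of functions $B\mapsto[B\subseteq W]$, where each $W$ is a window of a context in the family.

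We use three constructions.

- The context $\mathbf 1$ has one state and allows everything. The constant function 1 is visible in it.
- The context $Y_I$ has the objects of $I$ as states, and allows an atom when its instance is true in $I$. The function $N(\cdot,I)$ is visible in it.
- The product $Y\times Y'$ has pairs of states, and allows what both factors allow. Its windows are the intersections of their windows. Hence a product of tests is a test, and a product of functions visible in $Y$ and $Y'$ is visible in $Y\times Y'$.

We also use the following standard facts.

1. A fraction with numerator at most $P$ in absolute value and denominator at most $Q$ can be recovered in polynomial time from an approximation within less than $1/(2Q^2)$. It can also be recovered from its residue modulo any integer greater than $2PQ$ that is coprime to its denominator [11].
2. The complex roots of a rational polynomial can be approximated to $b$ bits in time polynomial in $b$ and the length of the polynomial [18].
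3. A nonzero polynomial of degree at most $k$ vanishes with probability at most $k/R$ at a point whose coordinates are independent and uniform in $\{1,\dots,R\}$ [11].

## §3 Learning Weighted Horn Sentences

After stating the problem, we show how to evaluate tests, how to express depth-first search by tests, and how to find probes. We then assemble the learner.

### 3.1 Learning Problem

The learner knows the signature, and $\Sigma$ denotes the target.

**Definition 3.1** A **value query** on an interpretation $I$ returns $\Sigma(I)$. An **equivalence query** on a weighted Horn sentence $H$ returns *yes* if $H$ is equivalent to $\Sigma$. Otherwise it returns an arbitrary **counterexample** $I$ with $H(I)\ne\Sigma(I)$.

**Definition 3.2** A randomized algorithm **exactly learns** weighted Horn sentences in polynomial time if, given $\delta>0$, with probability at least $1-\delta$ it outputs a sentence equivalent to $\Sigma$ within time polynomial in $s$, $\log(1/\delta)$ and the size of the largest counterexample.

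This is Angluin's model [1] for numerical targets, as in [5, 22]. For now, we assume that the learner knows $s$; an upper bound serves equally well. We fix $k\le s$ and write $f=f_k$.

### 3.2 Evaluating Tests

**Lemma 3.1** Given a context $Y$ and weights $y$ with rational real and imaginary parts, $\langle f,Z_{Y,y}\rangle$ can be computed in polynomial time with value queries.

**Proof.** For an interpretation $J$, take an indeterminate $z_o$ for each object $o$, and let
$$P_{J,k}(z)=\sum_B f_k(B)\sum_{\theta:\,B\theta\subseteq J}\ \prod_{v\in V}z_{\theta(v)},\qquad P_J=\sum_{j=0}^s P_{J,j}.$$
Suppose the $z_o$ are positive integers. Replace each object $o$ by $z_o$ twins, one of which keeps the name if $o$ is a constant. Make an atom true when its projection to $J$ is true. The value of this interpretation is $P_J(z)$.

Now let $z$ be any integer vector, written in binary. For a prime $p$, replace its coordinates by their representatives in $\{1,\dots,p\}$ and ask one query. This gives $P_J(z)$ modulo $p$, unless $p$ divides the common denominator of the weights. At most $s$ primes do so. The numerator and denominator of $P_J(z)$ have known polynomial bounds on their length. Take $2s+1$ disjoint blocks of small primes, each with product large enough for fact 1, and attempt to recover the fraction from each block. A majority of the blocks give $P_J(z)$. The primes, and hence the queries, have polynomial magnitude.

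Interpolating $t\mapsto P_J(tz)$ gives the homogeneous part $P_{J,k}$ at integer points. Scaling gives it at rational points. Interpolating $t\mapsto P_{J,k}(z+tz')$ gives it at $z+\sqrt{-1}\,z'$.

Finally, let the objects of $J_n$ be the constants and the pairs $(q,j)$, where $q$ is a state of $Y$ and $1\le j\le n$. Its true atoms are obtained from allowed atoms by replacing distinct variables with distinct pairs that carry the assigned states. Put $z=0$ on constants and $z_{(q,j)}=y_q$.

Only substitutions into pairs contribute to $P_{J_n,k}(z)$. Group them by their state map $\sigma$ and by the partition of $V$ into variables with equal images. These data determine whether $B\theta\subseteq J_n$. The size of a group is a product of falling factorials. It is therefore a monic polynomial in $n$ whose degree is the number of classes of the partition. Only injective substitutions give degree $k$, and for these $B\theta\subseteq J_n$ means $B\subseteq Y^\sigma$. So the coefficient of $n^k$ is $\langle f,Z_{Y,y}\rangle$, and we interpolate at $n=1,\dots,k+1$. □

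### 3.3 Depth-First Search by Queries

**Definition 3.3** A **template** $T$ is a rooted tree in which some nodes are marked **open**, and each node $p$ has:

- an integer **size** $n_p\in\{1,\dots,k+1\}$, smaller than the size of its parent;
- a **label** $A_p$, a set of atoms whose variable of highest index is $v_d$, where $d$ is the depth of $p$ (for the root, a set of ground atoms);
- an integer **price** $\pi_p$, written in unary.

For a child $c$ of $p$, let $L_c=\lfloor(n_p-1)/n_c\rfloor\ge1$.

The product of the numbers $L_c$ along a branch is at most $k+1$, because the ratios $n_p/n_c$ telescope. This bound is what keeps our constructions polynomial.

**Definition 3.4** A **frame** $F$ of $T$ is a tree on $U\cup\{\rho\}$, where $U\subseteq V$ and $\rho$ is a new root, together with a map $\varphi$ from its vertices to the nodes of $T$. The map preserves the root and the parent relation, and the subtree at each vertex $u$ has exactly $n_{\varphi(u)}$ vertices. The map need not be injective. Variables outside $U$ are **unvisited**. The **score** of $F$ is $\sum_u\pi_{\varphi(u)}$, the root included.

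For a vertex $u$, obtain $A_u$ from $A_{\varphi(u)}$ by replacing each $v_j$ with the vertex at depth $j$ on the path to $u$. The sets $A_u$ are pairwise disjoint. The set $A(F)$ consists of:

- all atoms in the sets $A_u$;
- all atoms that contain an unvisited variable and whose visited variables lie on one branch and are mapped to open nodes.

The frame **fits** $B$ if $B\subseteq A(F)$ and every vertex of depth at least 2 is adjacent in $B$ to its parent. We write $F(B)=[F\text{ fits }B]$, and
$$\mu_{T,\tau}=\sum_{F\text{ of score }\tau}F.$$

A fitting frame records a stage of a depth-first search of $B$. Given $B$, it is determined by $\varphi$, since the parent of a vertex of depth at least 2 is its only neighbour one level up.

**Example 3.1** Let $k=3$ and let $T$ be a path of three nodes, with sizes $4,3,1$ and labels $\emptyset,\emptyset,\{r(v_1,v_2)\}$. One frame maps $v_1$ to the middle node and both $v_2$ and $v_3$ to the leaf. For this frame, $A(F)=\{r(v_1,v_2),r(v_1,v_3)\}$. Logical pruning would discard one of these atoms, but counting needs both. □

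To tell frames apart we use *tags* $t:V\to\{1,\dots,k\}$. Let $t^-(v)$ be the tag of the parent of $v$, or 0 if $v$ is unvisited or has depth 1. Put $\varphi(v)=*$ for unvisited $v$. Given a context $Y$ and an array $y$, define
$$Q_y(B)=\sum_{F\text{ of score }\tau}\ \sum_{\sigma,\,t}F(B)\,[B\subseteq Y^\sigma]\prod_{v\in V}y\big(\varphi(v),\sigma(v),t(v),t^-(v)\big).$$

**Lemma 3.2** From $T$ and $Y$ one can construct in polynomial time a context $X(T,Y)$ with the following property. For every integer array $y$, the function $Q_y$ is a linear combination of polynomially many tests on $X(T,Y)$. Their weights and coefficients can be approximated to any requested number of bits in polynomial time.

**Proof.** For $L\ge1$, let $\zeta_{L,1},\dots,\zeta_{L,L}$ be the roots of $\sum_{i=0}^L(-1)^ix^{L-i}/i!$. Their $i$th elementary symmetric function is $1/i!$, so Newton's identities give
$$\sum_{j=1}^L\zeta_{L,j}^{\,\ell}=[\ell=1]\qquad(1\le\ell\le L).\tag{1}$$
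Let $M=k^2+1$, and let $\omega$ be a primitive $M$th root of unity.

*States.* There is a state $(*,q,t,0)$ for each state $q$ of $Y$ and each tag $t$. For a node $p$ with path $p_0,\dots,p_d=p$ from the root, $d\ge1$, there are states
$$(p,q,t,t';\ b,e,e',\alpha).$$
Here $t,t'$ are tags, $b\in\{0,1\}$, $e,e'\in\mathbb Z_M$, and $\alpha=(\alpha_1,\dots,\alpha_d)$ with $1\le\alpha_j\le L_{p_j}$. When $d=1$, we fix $t'=b=e'=0$ instead. We call $b,e,e',\alpha$ the *auxiliary* components. There are at most $k+1$ choices of $\alpha$, so there are polynomially many states.

*Table.* An atom is allowed when three conditions hold.

(i) $Y$ allows it under the components $q$.

(ii) Of any two distinct variables in it that carry nodes, one carries a proper ancestor of the other's node, and its $\alpha$ is a prefix of the other's. If that ancestor is the parent, then the lower variable has $b=0$, and its $(t',e')$ equals the $(t,e)$ of the upper variable.

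(iii) If some variable carries $*$, all the nodes that occur are open. Otherwise, replacing each variable of depth $j$ by $v_j$ gives an atom in the label of the deepest node that occurs. For a ground atom, we use the label of the root.

*Weights.* The tests are indexed by $e_0\in\mathbb Z_M$ and by an $R$th root of unity $\xi$, where $R=1+|\tau|+(k+1)\max_p|\pi_p|$. A state $(*,q,t,0)$ has weight $y(*,q,t,0)$. Any other state has weight
$$y(p,q,t,t')\cdot\xi^{\pi_p}\cdot(-1)^b\,\zeta_{L_p,\alpha_d}\,M^{-1}\omega^{\,e'n_p-e(n_p-1)},$$
where $e'$ is read as $e_0$ if $d=1$. We multiply the test by $\xi^{\pi_{p_0}-\tau}M^{-1}\omega^{-e_0(n_{p_0}-1)}$, sum over $e_0$, and average over $\xi$. The average retains exactly the assignments of total price $\tau$. We regard $e_0$ as the component $e$ of $\rho$.

*The auxiliary sum.* Fix $B$, and fix the first four components of every variable's state, subject to the conditions on them. This fixes $\varphi$ and $U$. Let $G_d$ be the adjacency graph of $B$ restricted to the variables of depth at least $d$. An *upper neighbour* of $v$ is an adjacent variable mapped to the parent of $\varphi(v)$. At depth 1, we take $\rho$ as the only upper neighbour. Leaving aside the factors $y$ and $\xi$, the sum over auxiliary components is a product of three sums.

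The sum over the bits $b$ is zero if some variable in $U$ has no upper neighbour, because that variable's bit is free. Otherwise it is 1. Assume the latter.

The conditions on $\alpha$ say exactly that $\alpha_d$ is constant on each connected component $K$ of $G_d$, for each $d\ge1$. By (ii), $K$ is mapped into the subtree at a single node $p$ of depth $d$. Following upper neighbours shows that the number $\ell_K$ of its variables of depth $d$ is at least 1. The sum over $\alpha$ is the product, over all $d$ and $K$, of $\sum_j\zeta_{L_p,j}^{\,\ell_K}$.

The sum over $e$ and $e'$ is a product of factors $E_d$, $d\ge0$. The factor $E_d$ sums over the $e$ at depth $d$ and the $e'$ at depth $d+1$.

Consider the following statement.

> $(*_d)$ Each variable of depth $d+1$ has exactly one upper neighbour, and those in the same component of $G_{d+1}$ have the same one.

It holds for $d=0$. Suppose it holds for $d$, and call $v$ a child of its upper neighbour. By orthogonality of the powers of $\omega$, the factor $E_d$ is 1 if every vertex $u$ of depth $d$ satisfies
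$$\sum_{v\text{ child of }u}n_{\varphi(v)}=n_{\varphi(u)}-1,\tag{2}$$
and is 0 otherwise. Here congruence modulo $M$ is equality, since both sides lie between 0 and $k^2$.

If $E_d=1$, then (2) and $(*_d)$ give $\ell_K\le L_p$ for every component $K$ of $G_{d+1}$, where $p$ is its node. By (1), the factor of $K$ is $[\ell_K=1]$. If all these factors are 1, then $(*_{d+1})$ holds. Indeed, a component of $G_{d+2}$ and all its upper neighbours lie in one component of $G_{d+1}$, which has only one variable of depth $d+1$.

By induction, either some factor is 0 or all factors are 1. In the second case, the upper neighbours define a tree, and (2) makes it a frame. Suppose $u$ has depth $d$ and is adjacent to a deeper variable $v$. Then $u$ and the depth-$d$ ancestor of $v$ lie in the same component of $G_d$, so they coincide. Thus the visited variables of every atom lie on one branch, and by (iii) the frame fits $B$. Condition (ii) forces $t'=t^-$, and (i) says that $B\subseteq Y^\sigma$.

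Conversely, suppose a frame fits $B$ and $B\subseteq Y^\sigma$. For any tags $t$, the conditions on the first four components hold with $t'=t^-$. The components of $G_d$ are the subtrees at the vertices of depth $d$, so every factor is 1. The combination of tests is therefore $Q_y$, and fact 2 gives the approximations. □

Write $X_T=X(T,\mathbf 1)$. With $Y=\mathbf 1$ and $y\equiv1$ we have $Q_y=k^k\mu_{T,\tau}$, where $0^0=1$. Hence $\mu_{T,\tau}$ is visible in $X_T$.

**Definition 3.5** A function $g$ is **accessible** if it is given as a rational linear combination of functions $f$, $f\mu$ and $f\mu\mu'$, where $\mu,\mu'$ have the form $\mu_{T,\tau}$. A frame $F$ is **alive** for $g$ in a window $W$ if
$$\sum_{B\subseteq W}g(B)F(B)\ne0.$$

Every accessible function belongs to $S_k$.

**Lemma 3.3** For accessible $g$, the following can be done in polynomial time with value queries:

(a) compute $\langle g,\mu_{T,\tau}\rangle$;

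(b) decide whether some frame of $T$ of score $\tau$ is alive in some window of $Y$, with error probability at most $\eta$ and time polynomial also in $\log(1/\eta)$.

**Proof.** We first compute $\langle g,Q_y\rangle$ for an integer array $y$. Each of its terms is a known multiple of $\langle f,\nu\rangle$, where $\nu$ is a product of at most three functions from Lemma 3.2. So $\nu$ is a combination of polynomially many tests of polynomial size. It is symmetric and integer-valued, so $\langle f,\nu\rangle$ has denominator at most $2^s$.

The pairing of $f$ with a test is a polynomial of degree at most $k$ in the test's weights. The weights and the sum of the absolute values of its coefficients are at most exponential in the input length. Hence rounding everything to polynomially many bits changes $\langle f,\nu\rangle$ by less than $2^{-2s-1}$. Lemma 3.1 and fact 1 then give the exact value. This includes (a).

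For (b), regard $\langle g,Q_y\rangle$ as a polynomial in $y$. If no frame of score $\tau$ is alive, it is zero. Conversely, let $F$ be alive in $Y^\sigma$, and take the monomial of $(F,\sigma)$ with tags $t(v_i)=i$. This monomial lists each variable's node, state and parent. The triples that produce it are therefore exactly the $k!$ renamings of $(F,\sigma,t)$. By symmetry of $g$, its coefficient is
$$k!\sum_{B\subseteq Y^\sigma}g(B)F(B)\ne0.$$
Now apply fact 3. □

Until the proof of Theorem 3.1, we assume that all uses of (b) give the right answer.

### 3.4 Finding Probes

Different vertices at the same node can have different subtrees, so a template does not yet describe a single pattern. We choose prices that reward uniformity.

**Definition 3.6** A **complete template** has root size $k+1$, so that its frames visit every variable. Each non-root node $c$ also has a **quota** $\lambda_c\in\{0,\dots,L_c\}$. Put $\Gamma_p=1$ at the root, and $\Gamma_c=(2L_c-1)\Gamma_p$ for a child $c$ of $p$. The prices are
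$$\pi_p=2\Gamma_{\mathrm{parent}(p)}\lambda_p-\Gamma_p\Big(|A_p|+\sum_{c\text{ child of }p}\lambda_c^2\Big),$$
with the first term omitted at the root.

For a vertex $u$ of a frame and a child $c$ of $\varphi(u)$, let $r_{u,c}$ be the number of children of $u$ mapped to $c$. The frame is **balanced** if $r_{u,c}=\lambda_c$ for all such $u$ and $c$.

Regrouping the prices shows that the score of a frame is
$$\sum_u\Gamma_{\varphi(u)}\Big(\sum_c\big(r_{u,c}^2-(r_{u,c}-\lambda_c)^2\big)-|A_u|\Big).\tag{3}$$
Since $2L-1\le L^2$, we have $\Gamma_p\le(k+1)^2$. So every score is at most $\tau_{\max}=(k+1)^2k^2$. If the frame is balanced, or if all quotas are zero, the score is at least $\tau_{\min}=-(k+1)^2|\mathrm{At}_k|$.

A balanced frame, if one exists, is obtained by unfolding $T$ according to its quotas. All balanced frames are thus renamings of one another. They have a common score $\tau_T$, and their sets $A(F)$ are renamings of one easily computed pattern $D_T$. We write $\mu_T=\mu_{T,\tau_T}$.

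**Definition 3.7** A **move** on a complete template chooses a node $p$, with path $p_0,\dots,p_d=p$, such that $p_1,\dots,p_d$ have positive quotas. It then makes two changes.

1. For $j=1,\dots,d$ in order, it attaches to $p_{j-1}$ a copy of the subtree at $p_j$. The root of the copy gets quota $\lambda_{p_j}-1$, and $p_j$ gets quota 1.
2. It changes the quota of one child of $p$ by $\pm1$ within its range, or it deletes one atom from $A_p$.

Fix an accessible $g$ and a family $\mathcal Y$ of contexts containing $\mathbf 1$. Let $\Phi(T)$ be the largest score of a frame of $T$ that is alive in a window of $\mathcal Y$, or $-\infty$ if there is none. The template is **stable** for $(g,\mathcal Y)$ if $\Phi(T)$ is finite and no move increases $\Phi$.

There are polynomially many moves and possible scores, and a move multiplies the number of nodes by at most $k+1$. So Lemma 3.3 computes $\Phi$ and decides stability in polynomial time.

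**Lemma 3.4** Let $F$ be a frame of a complete template, alive in $W$. If $F$ is unbalanced or $A(F)\not\subseteq W$, then some move yields a template with a frame of larger score that is alive in $W$.

**Proof.** If $F$ is unbalanced, let $u$ be a vertex of least depth with $r_{u,c}\ne\lambda_c$ for some $c$. Otherwise, choose $u$ with $A_u\not\subseteq W$. In both cases the proper ancestors of $u$ meet their quotas. Let $u_0,\dots,u_d=u$ be the path to $u$, let $p_j=\varphi(u_j)$, and make a move at $p=p_d$.

Before step $j$ of the first change, $u_{j-1}$ is the only vertex mapped to $p_{j-1}$. It has $\lambda=\lambda_{p_j}\ge1$ children mapped to $p_j$. Remap all of these except $u_j$, with their subtrees, to the copy. Then $u_j$ is the only vertex mapped to $p_j$. In (3), only the term of $u_{j-1}$ changes, and it falls by
$$\Gamma_{p_{j-1}}\big(\lambda^2-1-(\lambda-1)^2\big)\le2\Gamma_{p_{j-1}}(L_{p_j}-1)=\Gamma_{p_j}-\Gamma_{p_{j-1}}.$$
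The total loss is at most $\Gamma_p-1$. The tree and $A(F)$ are unchanged.

Now $u$ is the only vertex mapped to $p$. In the first case, move $\lambda_c$ one step towards $r_{u,c}$, which is at most $L_c$. In the second case, delete the label atom that corresponds to an atom of $A_u\setminus W$. Either change gains at least $\Gamma_p$. Neither alters $F(B)$ for any $B\subseteq W$, so the frame remains alive. □

The next lemma shows how the oracle can evaluate $D_T$, even if $D_T$ does not occur in the target.

**Lemma 3.5** If $T$ is stable for $(g,\mathcal Y)$, then it has a balanced frame, and
$$\Phi(T)=\tau_T,\qquad \mu_T(D_T)>0,\qquad\langle g,\mu_T\rangle\ne0.$$
Moreover, for every $\nu$ visible in $\mathcal Y$,
$$\langle g,\mu_T\nu\rangle=\langle g,\mu_T\rangle\,\nu(D_T).\tag{4}$$

**Proof.** By Lemma 3.4, a frame of score $\Phi(T)$ that is alive in a window $W$ is balanced and has $A(F)\subseteq W$. Let $F^*$ be one such frame. Then $\Phi(T)=\tau_T$ and $\langle g,F^*\rangle\ne0$. Since $F^*$ fits some subset of $A(F^*)$, it fits $A(F^*)$ itself. Hence $\mu_T(D_T)>0$.

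For every frame $F$ of score $\tau_T$ and every window $W$ of $\mathcal Y$,
$$\sum_{B\subseteq W}g(B)F(B)=[F\text{ is balanced}]\,[A(F)\subseteq W]\,\langle g,F\rangle.$$
Indeed, if both conditions hold, every pattern that $F$ fits is contained in $W$. Otherwise $F$ is not alive in $W$.

By linearity and the symmetry of $\nu$, it follows that $\langle g,\mu_T\nu\rangle=\beta\,\nu(D_T)$, where $\beta$ is the sum of $\langle g,F\rangle$ over the balanced frames. These terms all equal $\langle g,F^*\rangle$, so $\beta\ne0$. Taking $\nu=1$ gives $\beta=\langle g,\mu_T\rangle$. □

**Definition 3.8** A **probe** is a complete template with at most $k+1$ nodes that is stable for some $(g,\mathcal Y)$. Its score is $\tau_T$.

**Lemma 3.6** Given a complete template $T$ with at most $k+1$ nodes and $\Phi(T)\ge\tau_{\min}$, one can find in polynomial time a probe $T'$ that is stable for $(g,\mathcal Y)$. If $T$ is not stable, then $\tau_{T'}>\Phi(T)$.

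**Proof.** While some move increases $\Phi$, make it. After each move, while there are more than $k+1$ nodes, delete a leaf whose deletion does not lower $\Phi$.

Such a leaf exists. A best alive frame has $k+1$ vertices, so it misses a node, and hence a leaf. Deleting that leaf keeps the frame alive and only removes nonpositive terms from (3).

The integer $\Phi$ rises with every move, so there are at most $\tau_{\max}-\tau_{\min}$ moves. □

**Lemma 3.7** Given an accessible $g$ and a context $Y$, one can decide in polynomial time whether $\sum_{B\subseteq W}g(B)=0$ for all windows $W$ of $Y$. If not, one can find in polynomial time a probe $T$ with $\langle g,\mu_T\rangle\ne0$.

**Proof.** We grow a template in which $n_p$ is the number of nodes in the subtree at $p$, every label is as large as possible, and the open nodes form a path $p_0,\dots,p_d$ from the root. Call a frame *regular* if each open node receives exactly one vertex.

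Give $p_d$ price $k+1$, the other open nodes price 1, and the remaining nodes price 0. Score $k+1+d$ forces exactly one vertex at $p_d$, and the ancestors of that vertex account for the rest of the score. So the regular frames are exactly those of this score, and Lemma 3.3 decides whether one is alive.

Start with the root alone. Its only frame fits every pattern, which proves the first claim. Suppose now that a regular frame $F$ is alive in a window $W$ of the current context $Y$, and has unvisited variables $x_1,x_2,\dots$. Let $u$ be its vertex at $p_d$. There are two ways to continue.

- *Advance:* add an open leaf below $p_d$ and update the sizes. Let $F_i$ be the frame that attaches $x_i$ below $u$.
- *Retreat*, if $d\ge1$: make $p_d$ no longer open. Let $F_0$ be the frame with the same tree as $F$.

All these frames are regular. The open vertices of $F$ are exactly $u$ and its ancestors, so $A(F_i)=A(F)$ for $i\ge1$. If $d=0$, then $F_1(B)=F(B)$, and we can advance.

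If $d\ge1$, then $F_i$ fits $B$ exactly when $F$ does and $u$ is adjacent to $x_i$. Likewise, $F_0$ fits $B$ exactly when $F$ does and $u$ is adjacent to no unvisited variable. Therefore
$$F(B)=F_0(B)+\sum_{i\ge1}F_i(B)\,[u\text{ is adjacent in }B\text{ to none of }x_1,\dots,x_{i-1}].$$

Let $Y_3$ have states $0,1,2$, and forbid exactly the atoms that have a variable in state 1 and a variable in state 2. Each bracket above says that $B$ lies in a certain window of $Y_3$, and $\mathrm{At}_k$ is also a window of $Y_3$. Multiply the identity by $g(B)$ and sum over $B\subseteq W$. Some term on the right is nonzero. So one of the two new templates has a regular frame alive in a window of $Y\times Y_3$. Choose that template and that context.

Next, delete states one at a time, as long as some regular frame remains alive. A window uses at most $k$ states, so at most $k$ remain. This prevents the contexts from growing.

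After at most $2k$ steps the root has size $k+1$. Set all quotas to zero and use the prices of Definition 3.6. For the family consisting of the last context and $\mathbf 1$, we have $\Phi\ge\tau_{\min}$. Lemmas 3.6 and 3.5 give the probe. □

### 3.5 Learnability of Weighted Horn Sentences

The learner (Fig. 1) keeps a pool of probes for each $k$, and never discards one. The **leading probe** of $g$ is the probe $T$ of highest score in the pool with $\langle g,\mu_T\rangle\ne0$. Ties go to the oldest probe.

Build removes proposed patterns $D_j$ from $f$ one at a time. It cannot evaluate $D_j$ directly, so it represents $D_j$ by an accessible function $\chi_j$. Check either validates this representation or enlarges the pool.

```
Weighted-Horn-learn
1. Pool_k := {} for k = 0,...,s;  E := {}
2. H := the union over k of Build(k, {Y_I : I in E})
3. if the equivalence query on H returns yes then return H
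4. add the counterexample to E and go to line 2

Build(k, Z)
1. 𝒴 := Z ∪ {1} ∪ {X_T, X_T × X_T' : T, T' in Pool_k};  g_1 := f
2. for j := 1, 2, ... do
3.     Check(g_j)
4.     if g_j has no leading probe then
           return the clauses ∀v_1...v_k (D_i → false)
           with weights ŵ_i, for i < j
5.     T := the leading probe of g_j;  μ_j := μ_T;  D_j := D_T
6.     χ_j := (μ_j f − Σ_{i<j} ŵ_i ⟨χ_i, μ_j⟩ χ_i) / ⟨g_j, μ_j⟩
7.     Check(μ_j g_j − ⟨g_j, μ_j⟩ χ_j)
8.     ŵ_j := ⟨g_j, μ_j⟩ / ⟨χ_j, μ_j⟩;  g_{j+1} := g_j − ŵ_j χ_j

Check(g)
1. if g has a leading probe T then
2.     if T is stable for (g, 𝒴) then return
3.     obtain a probe T' from T by Lemma 3.6
4. else
5.     if Σ_{B⊆W} g(B) = 0 for every window W of 𝒴 then return
6.     obtain a probe T' by Lemma 3.7
7. add T' to Pool_k and restart Build at its line 1
```

**Fig. 1** Weighted-Horn-learn: an algorithm to learn weighted Horn sentences

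The functions $\chi_j$ and $g_j$ are stored as linear combinations of $f,\mu_1f,\dots,\mu_jf$. So every argument of Check is accessible, however many iterations have been made.

**Lemma 3.8**

(a) If Check$(g)$ returns and $g$ has a leading probe $T$, then (4) holds for all $\nu$ visible in $\mathcal Y$.

(b) If Check$(g)$ returns and $g$ has no leading probe, then $\langle g,\nu\rangle=0$ for all such $\nu$.

(c) The pool never has more than $(\tau_{\max}-\tau_{\min}+1)\dim S_k$ probes.

**Proof.** Part (a) is Lemma 3.5. Part (b) follows from line 5 by linearity.

For (c), suppose Check$(g)$ adds $T'$. Then $\langle g,\mu_{T'}\rangle\ne0$. We claim that $g$ pairs to zero with every older probe of score $\tau_{T'}$. This is immediate if $g$ has no leading probe. If $T$ is its leading probe, then some frame of score $\tau_T$ is alive in the window of $\mathbf 1$. So $\Phi(T)\ge\tau_T\ge\tau_{\min}$, and Lemma 3.6 gives $\tau_{T'}>\tau_T$. The claim follows from the choice of $T$.

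Consequently, the functions $g$ that introduce probes of a given score have a triangular matrix of pairings with those probes, with nonzero diagonal. They are linearly independent members of $S_k$. □

**Lemma 3.9** Build runs in polynomial time. It returns at most $\dim S_k$ clauses, of total size polynomial in $s$, such that
$$\langle f,\nu\rangle=\sum_i\hat w_i\,\nu(D_i)\quad\text{for every }\nu\text{ visible in }\mathcal Y.\tag{5}$$
Its output depends only on the target and the final pool.

**Proof.** Consider a pass of Build, up to its return or restart. We show by induction that, once line 7 has returned in iteration $j$,
$$\langle\chi_j,\nu\rangle=\nu(D_j)\quad\text{for every }\nu\text{ visible in }\mathcal Y,\tag{6}$$
$$\mu_l(D_j)=0\quad\text{for }l<j.\tag{7}$$

The argument of Check in line 7 equals
$$h=-\sum_{i<j}\hat w_i\big(\mu_j\chi_i-\langle\chi_i,\mu_j\rangle\chi_i\big).$$
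Let $\mu$ be the function of any probe in the pool. Then $\mu$, $\mu_j$ and $\mu_j\mu$ are visible in $\mathcal Y$. By (6) for $i<j$,
$$\langle\chi_i,\mu_j\mu\rangle=\langle\chi_i,\mu_j\rangle\langle\chi_i,\mu\rangle.$$
Thus $\langle h,\mu\rangle=0$, and $h$ has no leading probe. Lemma 3.8(b) for $h$ and Lemma 3.8(a) for $g_j$ now give
$$\langle g_j,\mu_j\rangle\langle\chi_j,\nu\rangle=\langle g_j,\mu_j\nu\rangle=\langle g_j,\mu_j\rangle\,\nu(D_j).$$
This proves (6). In particular $\langle\chi_j,\mu_j\rangle=\mu_j(D_j)>0$, so $\hat w_j$ is defined and nonzero. Lines 6 and 8 can be rewritten as
$$\mu_jf=\sum_{i\le j}\mu_j(D_i)\,\hat w_i\chi_i.\tag{8}$$

For $l<j$, compute $\langle f,\mu_j\mu_l\rangle$ from (8), once with index $j$ and once with index $l$. Subtracting gives
$$\sum_{l<i\le j}\hat w_i\,\mu_j(D_i)\,\mu_l(D_i)=0.$$
The terms with $i<j$ vanish by induction, which proves (7).

By (6) and (7), the $\chi_j$ are linearly independent in $S_k$. So a pass completes at most $\dim S_k$ iterations. When Build returns, Lemma 3.8(b) gives $\langle g_j,\nu\rangle=0$, and with (6) this is (5).

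The matrix $(\mu_j(D_i))$ is triangular and nonsingular. Its entries are nonnegative integers at most $(k+1)^k$, because a fitting frame is determined by $\varphi$. Pairing (8) with the constant 1 gives $\langle f,\mu_j\rangle=\sum_{i\le j}\mu_j(D_i)\hat w_i$. Cramer's rule, applied to this system and to (8), shows that the weights and all stored coefficients have length polynomial in $s$. Each pass therefore takes polynomial time, and Lemma 3.8(c) bounds the number of restarts.

Finally, $\mathcal Y$ is used only inside Check, and a call of Check that returns changes nothing. □

We can now prove the main result.

**Theorem 3.1** For every fixed bound on the arity, function-free weighted Horn sentences are exactly learnable in randomized polynomial time from equivalence and value queries. If the target has $m$ clauses, every hypothesis of Weighted-Horn-learn in an error-free run has at most $2m$ clauses.

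**Proof.** Apply (5) with $\nu=N(\cdot,I)$ and sum over $k$. By Proposition 2.1, the hypothesis agrees with $\Sigma$ on every $I\in E$, and it has at most $2m$ clauses.

Suppose a new counterexample caused no pool to grow. By Lemma 3.9, the next hypothesis would equal the previous one, and would also be correct on that counterexample. This is impossible. So each counterexample adds a probe. By Lemma 3.8(c), there are at most
$$2m\big((K+1)^2(K^2+|\mathrm{At}_K|)+1\big)$$
counterexamples, where $K$ is the largest number of variables in a target clause. Each round takes polynomial time by Lemma 3.9.

Give the $i$th use of Lemma 3.3(b) error probability $\delta/(2i^2)$. Then all uses are correct with probability at least $1-\delta$.

If $s$ is unknown, try the bounds $1,2,4,\dots$ in turn. Abandon a run when it exceeds its polynomial time bound or meets an undefined operation. Any output has been confirmed by an equivalence query, and the first bound that is at least $s$ succeeds with probability at least $1-\delta$. □

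**Corollary 3.1** Given a size bound, these sentences are polynomial-time PAC-learnable with value queries. That is, under any distribution on interpretations, with probability $1-\delta$ the learner finds $H$ with $\Pr[H(I)\ne\Sigma(I)]\le\varepsilon$.

**Proof.** Take $E$ to be a random sample and execute line 2 once. The result agrees with $\Sigma$ on $E$. Its length is bounded by a polynomial $b(s)$, independently of $E$. A union bound over hypotheses of that length shows that $O((b(s)+\log(1/\delta))/\varepsilon)$ examples suffice. □

### 3.6 Learning without Counterexamples

**Theorem 3.2** Given the size bound $s$, a randomized learner can exactly identify the target from value queries alone in time $s^{O(\log s)}$, with probability at least $2/3$. Every such learner needs $s^{\Omega(\log s)}$ queries, even for definite clauses with positive weights.

**Proof.** *Upper bound.* Let $d=\lceil a\log(4s^2)\rceil$. For each $k$ and each set $E_0$ of at most $d$ ground atoms, form the following context. Its states are the pairs $(i,E')$ with $1\le i\le k$, $E'\subseteq\mathrm{At}_k$ and $|E'|\le d$. A ground atom is forbidden if it is in $E_0$. For any other atom, replace each variable whose state has index $i$ by $v_i$. The atom is forbidden if the result belongs to the set $E'$ of one of its variables.

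This family has total size $s^{O(\log s)}$. Run Build on it for every $k$.

Let $g$ be $f_k$ minus the corresponding symmetric function of the output. Its support consists of the renamings of at most $4s$ patterns. Averaging $[B\subseteq W]$ over renamings gives a visible function with the same pairing with $g$. So (5) implies that $\sum_{B\subseteq W}g(B)=0$ for every window $W$ of the family.

Suppose $g\ne0$, and put $h(E)=\sum_{B\cap E=\emptyset}g(B)$. This is nonzero on the complement of a minimal pattern in the support of $g$. Choose an inclusion-minimal $E$ with $h(E)\ne0$. For every $E'\subseteq E$, inclusion–exclusion gives
$$\sum_{B\cap E=E'}g(B)=(-1)^{|E'|}h(E)\ne0.$$
So every subset of $E$ has the form $B\cap E$ with $g(B)\ne0$.

On any set of $t$ variables, the patterns in the support have at most $4s\cdot s^t$ restrictions. Hence at most $\log(4s)+t\log s$ atoms of $E$ use only those variables. If $t\ge1$, one of the variables occurs in at most $d$ of these atoms.

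Remove such variables one at a time. This splits $E$ into a ground part $E_0$ and sets $E_1,\dots,E_k$, all of size at most $d$, where each atom of $E_i$ contains $v_i$. The assignment $v_i\mapsto(i,E_i)$ has window $\mathrm{At}_k\setminus E$, so $h(E)=0$. This contradiction shows that the output is equivalent to $\Sigma$.

*Lower bound.* Take a set $P$ of $n$ propositional atoms, where $n\ge2$ is a power of 2, and write $x^B=[B\subseteq I]$. For $S\subseteq P$ with $|S|=\log n$,
$$[I=P\setminus S]=\sum_{E\subseteq S}(-1)^{|E|}x^{(P\setminus S)\cup E}.$$
Replace each positive term $x^B$ by $x^B-x^P$, and each negative term $-x^B$ by $1-x^B$. The sum becomes
$$[I=P\setminus S]+\tfrac n2(1-x^P).$$

For $B\subseteq B'$, the difference $x^B-x^{B'}$ counts the violations of a chain of definite clauses that add the atoms of $B'\setminus B$ one at a time. So the sum is the value of at most $n^2$ definite clauses of weight 1.

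These $\binom n{\log n}$ targets have size polynomial in $n$. Each differs from one common function on a single truth assignment, and these assignments are distinct. A learner that asks $q$ queries therefore identifies a random one of them with probability at most $(q+1)/\binom n{\log n}$. □

## §4 Learnability of Probabilistic Logics

We now apply Theorem 3.1 to two common ways of attaching probabilities to clauses. The clauses remain function-free and of bounded arity.

### 4.1 Probabilistic Horn Programs as Weighted Sentences

Let $\Sigma$ consist of definite clauses with positive weights. Over a given set of objects, retain each ground instance of $C_i$ independently with probability $1-e^{-w_i}$, with one trial for each substitution. Rules of this kind can be written in ProbLog [10]. An interpretation is a model of the retained instances exactly when none of its violations was retained. Hence
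$$\Pr[I\text{ is a model}]=e^{-\Sigma(I)}.$$

**Corollary 4.1** The function $I\mapsto\Pr[I\text{ is a model}]$ of a probabilistic Horn program, recursive or not, is exactly learnable in randomized polynomial time from equivalence queries and queries for its natural logarithm.

Reddy and Tadepalli translate hierarchies of goal-decomposition rules into Horn programs [19]. Their learner treats one goal at a time, with the lower goals already known. It needs separate arrangements for recursive rules and for the transitivity of temporal order. In the present model, all these clauses can be learned together, with no order on the goals. The queried interpretations, however, need not be traces of executable plans.

The output is an equivalent weighted sentence, since the probabilities do not determine the original rules. For example, with unit weights, $\{\to p,\ p\to q\}$ and $\{\to q,\ q\to p\}$ both have value $1-[p\wedge q]$.

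### 4.2 Markov Logic Networks

A Markov logic network in clausal form is a set $\Sigma$ of weighted clauses, not necessarily Horn [20]. On each finite set of objects, it gives $I$ a probability proportional to $e^{-\Sigma(I)}$, where $\Sigma(I)$ is again the total weight of the violations.

An **odds query** on $(I,\gamma)$ returns the natural logarithm of the odds of the ground atom $\gamma$, given the truth values of all other atoms in $I$. An equivalence query either confirms that two networks define the same distributions, or returns a pair $(I,\gamma)$ on which their odds differ.

**Theorem 4.1** Markov logic networks with rational weights and at most $r$ positive literals per clause are exactly learnable from odds and equivalence queries. The algorithm is randomized, and its time is polynomial in $s$, $2^r$, $\log(1/\delta)$ and the size of the largest counterexample.

**Proof.** A clause with body $B$ and set $P$ of positive literals has
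$$\sum_{E\subseteq P}(-1)^{|E|}N(B\cup E,I)$$
violations. Let $I^+$ make every atom over the objects of $I$ true. Then $N(B,I^+)=N(\emptyset,I)$ for every $k$-pattern $B$. Hence $\Sigma'(I)=\Sigma(I)-\Sigma(I^+)$ is the value of a weighted Horn sentence of size polynomial in $s$ and $2^r$. It defines the same distributions as $\Sigma$.

An odds query returns $\Sigma(I\setminus\{\gamma\})-\Sigma(I\cup\{\gamma\})$. Adding the missing atoms of $I$ one at a time and summing the answers gives $\Sigma'(I)$.

If a hypothesis has the wrong odds on $(I,\gamma)$, it disagrees with $\Sigma'$ on $I\setminus\{\gamma\}$ or on $I\cup\{\gamma\}$. Add both to the set $E$ of Fig. 1. The proof of Theorem 3.1 then applies to $\Sigma'$. □

Thus networks with $O(\log s)$ positive literals per clause are learnable in polynomial time, with no bound on the variables or the negative literals.

## §5 Discussion

We have shown that neither recursion nor the number of variables prevents efficient exact learning of weighted Horn sentences. For unweighted sentences, the algorithms of Khardon [12] and of Arias and Khardon [3] are exponential in the number of variables. Konev et al. [14] list the removal of this dependence as an open question. Our theorem removes it in the weighted model only.

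Without variables, a weighted Horn sentence is a sparse multilinear polynomial, and Theorem 3.1 is due to Schapire and Sellie [22]. Their result does not give the first-order case by grounding, because a clause with $k$ variables can produce $k!$ distinct monomials on $k$ objects. Bounding a learner's progress by linear independence, as in Lemma 3.8, is familiar from their work and from the learning of multiplicity automata [5].

The number $N(B,I)$ counts homomorphisms. Lovász [16] and Chaudhuri and Vardi [7] showed that such counts determine a structure. Ten Cate, Kolaitis and Kristjánsson [6] study how many counts are needed when the size of the queries is unrestricted. Curticapean, Dell and Marx [8] use products to extract the terms of a *known* linear combination of counts, at a cost that need not be polynomial in the size of the patterns. Labai and Makowsky [15] learn partition functions from value and equivalence queries; there the hidden graph receives the homomorphisms, whereas our hidden patterns are their sources. Without queries, Barceló, Lanzinger and Romero [4] show that fitting a conjunctive query to given counts is coNEXPTIME-complete, even for counts in unary. Practical structure learning for Markov logic uses heuristic search [13]. We know of no published learning algorithm for weighted Horn sentences that is polynomial in the number of variables.

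Several ingredients come from earlier work. Taking a product and pruning it with queries, as in Lemma 3.7, follows the lgg and Generalize steps of Reddy and Tadepalli [19]. Twins, interpolation and Chinese remaindering are standard tools in counting complexity. Cancelling unwanted configurations by labelling connected components is related to the Cut&Count method [9]. In Theorem 3.2, the upper bound adapts Müller's counting argument for edge reconstruction [17], and the lower bound adapts the usual one for sparse polynomials [21]. The main new steps are the summation over depth-first search trees (Lemma 3.2), the score that forces balance (Lemma 3.4), and the evaluation of possibly spurious clauses through the oracle (Lemmas 3.5 and 3.9).

The result has limits. The polynomial has high degree, and the algorithm needs exact answers, so it gives no guarantee when probabilities are estimated from trials. Unlike the non-recursive theorem of [19], it also requires bounded arity and excludes function symbols. Removing these restrictions, removing the randomization, and allowing arbitrarily many positive literals are not achieved here.
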